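# Sparsifying Gaussian Graphical Models under Total Positivity via Interlacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian graphical models fitted under multivariate total positivity of order two (MTP₂) often have many more edges than one can interpret. Echave-Sustaeta Rodríguez, Abiad and Röttger showed that every such model is spectrally close to an MTP₂ model with linearly many edges. Their construction relies on a nonlinear matrix scaling and on the sparsification theorem of Batson, Spielman and Srivastava. We give a short proof that assumes neither. The scaling becomes one linear system. The two-barrier analysis behind the sparsifier becomes one averaging step for polynomials, in which the edge weights control the largest root and the choice of edge controls the smallest. The proof keeps the twice-Ramanujan constant and gives a deterministic polynomial-time algorithm.

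## 1. Introduction

A Gaussian graphical model records conditional independence in the zero pattern of a precision matrix. Under MTP₂ the off-diagonal entries of this matrix are nonpositive, as in a graph Laplacian. Echave-Sustaeta Rodríguez, Abiad and Röttger (2026), henceforth EAR, use this resemblance to thin out a fitted model. They rescale the precision matrix, split off a Laplacian, sparsify it, and scale back. Their main result (Theorem 3.2) says that the output is MTP₂ and within a factor $1\pm\varepsilon$ of the input.

The difficulty lies in the existence of the sparse Laplacian, which EAR import from Batson, Spielman and Srivastava (2012), henceforth BSS. The BSS proof adds one edge at a time while moving two barriers around the spectrum. It needs two potentials, a shift lemma for each, a further estimate showing that the two shifts are compatible, and a choice of six parameters.

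In this paper we prove the theorem of EAR, including the existence of the sparsifier, from textbook facts. We also add one edge at a time, but maintain only one statement: a certain polynomial has all its roots in a fixed interval. We weight the candidate edges so that their polynomials agree at the right endpoint, and take a candidate that is at least as good as the average at the left endpoint. This step uses only identities, interlacing and signs. The constant comes from one calculation with the starting polynomial.

**Related work.** BSS motivate their theorem by a heuristic in which each step applies $1-\frac{d}{dx}$ to the characteristic polynomial, producing a Laguerre polynomial. Our argument turns that heuristic into a proof. The idea of meeting two constraints by choosing both an edge and its weight is also theirs.

The closest precedent is Marcus, Spielman and Srivastava (2014, Section 3), from whom we take the polynomials and the interlacing method. They use fixed weights and control one root, which gives restricted invertibility. Our contribution is the choice of weights in Lemma 3.3, which controls both extreme roots at once. We are not aware of an earlier use of it. Srivastava and Trevisan (2018) use Laguerre polynomials in the opposite direction, to limit what algorithms of BSS type can achieve.

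Other proofs of linear-size sparsification use regret minimization (Allen-Zhu et al., 2015) or repeated partial coloring (Reis and Rothvoss, 2020; Lau et al., 2025). Recent examples of the latter are the variational existence proof of Friedland (2026) and the randomized algorithm of Vaughn (2026). These give $O(d/\varepsilon^2)$ edges with larger or unspecified constants, whereas EAR use the exact BSS trade-off.

## 2. Background

### 2.1. Gaussian models and MTP₂

A centered Gaussian with positive definite precision matrix $K$ is MTP₂ exactly when $K_{ij}\le0$ for all $i\ne j$. Such a $K$ is a symmetric positive definite *$M$-matrix*. Its graph joins $i\neq j$ when $K_{ij}\neq0$. The log-likelihood at a sample covariance $S$ is $\ell(K;S)=\log\det K-\operatorname{tr}(KS)$.

### 2.2. Laplacians and spectral approximation

A *Laplacian* is a symmetric matrix $L$ with nonpositive off-diagonal entries and $L\mathbf 1=0$. Equivalently, $L=\sum_e c_eb_eb_e^\top$, where the edge $e=\{i,j\}$ has weight $c_e>0$ and $b_e=\mathbf e_i-\mathbf e_j$. We write $X\preceq Y$ if $Y-X$ is positive semidefinite. A Laplacian $\widetilde L$ is an *$\varepsilon$-spectral approximation* of $L$ if
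$$(1-\varepsilon)L\preceq\widetilde L\preceq(1+\varepsilon)L .$$
For $\eta>1$ put
$$\varepsilon(\eta)=\frac{2\sqrt\eta}{\eta+1}=\frac{\kappa(\eta)-1}{\kappa(\eta)+1},\qquad \kappa(\eta)=\Bigl(\frac{\sqrt\eta+1}{\sqrt\eta-1}\Bigr)^2 .$$
The function $\varepsilon(\eta)$ is decreasing. Running times count arithmetic operations, square roots and comparisons.

### 2.3. Real-rooted polynomials and interlacing

For a real-rooted polynomial $f$ of degree $n\ge1$, let $\lambda_1(f)\le\dots\le\lambda_n(f)$ be its roots. If $g$ is another such polynomial, we say that $g$ *interlaces* $f$ when
$$\lambda_1(g)\le\lambda_1(f)\le\lambda_2(g)\le\dots\le\lambda_n(g)\le\lambda_n(f).$$
Write $\chi_A(x)=\det(xI-A)$. Cauchy's interlacing theorem states that $\chi_A$ interlaces $\chi_{A+ww^\top}$ for every real symmetric $A$ and real vector $w$. We use the linear operator
$$Tf:=f-f',$$
which commutes with differentiation and preserves degree and leading coefficient.

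The next lemma is classical; part (b) is a form of the Hermite–Kakeya–Obreschkoff theorem. Appendix A proves it along with all our other statements.

**Lemma 2.1.** *Let $g$ be monic and real-rooted of degree $n\ge1$.*

*(a) The polynomial $g-tg'$ is real-rooted for every $t\in\mathbb R$.*

*(b) Let $h$ be a real polynomial of degree $n-1$ with positive leading coefficient, and suppose that $g-th$ is real-rooted for every $t\in\mathbb R$. Then $h(x)>0$ for $x>\lambda_n(g)$, and $g$ interlaces $g-th$ for every $t\ge0$.*

## 3. Sparse approximation of Gaussian MTP₂ precision matrices

We first recall the construction of EAR. Let $\widehat K$ be a symmetric positive definite $M$-matrix of order $d\ge2$. Call a positive diagonal matrix $\Xi$ *admissible* if $u:=\Xi\widehat K\Xi\mathbf 1$ has positive entries, and set
$$L_B:=\Xi\widehat K\Xi-\operatorname{diag}(u).$$
This matrix has zero row sums and the off-diagonal signs of $\widehat K$, so it is a Laplacian with the same graph as $\widehat K$. Given another Laplacian $\widetilde L_B$, define
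$$\widetilde B:=\widetilde L_B+\operatorname{diag}(u),\qquad \widetilde K:=\Xi^{-1}\widetilde B\,\Xi^{-1}.$$

**Theorem 3.1.** *Let $\widehat K$ be as above.*

*(i) The matrix $\Xi=\operatorname{diag}(\widehat K^{-1}\mathbf 1)$ is admissible.*

*(ii) Let $\Xi$ be any admissible matrix, let $\varepsilon\in(0,1)$, and let $\widetilde L_B$ be any $\varepsilon$-spectral approximation of $L_B$. Then $\widetilde K$ is a symmetric positive definite $M$-matrix with the zero pattern of $\widetilde B$, and*
$$(1-\varepsilon)\widehat K\preceq\widetilde K\preceq(1+\varepsilon)\widehat K .$$

*(iii) For every admissible $\Xi$ and every $\eta>1$, one can compute in deterministic polynomial time such an $\widetilde L_B$ with $\varepsilon=\varepsilon(\eta)$, for which the graph of $\widetilde K$ is a subgraph of that of $\widehat K$ with fewer than $\eta(d-1)$ edges.*

Part (ii) is Theorem 3.2 of EAR, and parts (i) and (iii) supply the objects it presupposes. Taking $\eta=4/\varepsilon^2$ achieves any accuracy $\varepsilon\in(0,1)$ with fewer than $4(d-1)/\varepsilon^2$ edges. The distributional guarantees follow by the same computation as in EAR.

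**Corollary 3.2.** *In the setting of (ii), let $\Delta=D_{\mathrm{KL}}\bigl(\mathcal N(0,\widehat K^{-1})\,\|\,\mathcal N(0,\widetilde K^{-1})\bigr)$. If $\varepsilon\le\frac12$, then $\Delta\le d\varepsilon^2/2$. For every $\varepsilon\in(0,1)$ and every $S\succeq0$,*
$$\ell(\widetilde K;S)-\ell(\widehat K;S)=-2\Delta-\operatorname{tr}\bigl((\widetilde K-\widehat K)(S-\widehat K^{-1})\bigr).$$

### 3.1. Selection of the edges

After a change of coordinates, the edges become nonzero vectors $v_1,\dots,v_m\in\mathbb R^n$ with
$$\sum_{e=1}^m v_ev_e^\top=I. \tag{1}$$
If $A$ is the weighted sum built so far and $r$ steps remain, we track the polynomial $T^r\chi_A$. The first lemma keeps its roots in a fixed interval.

**Lemma 3.3 (One step).** *Assume (1). Let $A$ be a real symmetric $n\times n$ matrix and $r\ge0$ an integer. If all roots of $T^{r+1}\chi_A$ lie in $(\alpha,\beta)$, then there are an index $e$ and a weight $t>0$ such that all roots of $T^r\chi_{A+tv_ev_e^\top}$ lie in $(\alpha,\beta)$.*

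The second lemma provides the interval at the start, when $A=0$.

**Lemma 3.4 (Starting interval).** *For integers $q>n\ge1$, all roots of $T^{q-1}x^n$ lie in $(\alpha,\beta)$, where*
$$\alpha=(\sqrt q-\sqrt n)^2,\qquad \beta=(\sqrt q+\sqrt n)^2. \tag{2}$$

This is a standard type of bound for Laguerre polynomials; see Krasikov (2006) for finer ones. Our proof uses the known device of combining the differential equation with Laguerre's inequality, as in Foster and Krasikov (2002).

When no steps remain, the tracked polynomial is $\chi_A$ itself, so the spectrum of $A$ lies in $(\alpha,\beta)$. This recovers the BSS theorem.

**Proposition 3.5.** *Let $L$ be a Laplacian on $d\ge2$ vertices and let $\eta>1$. Algorithm 1 runs in polynomial time and returns an $\varepsilon(\eta)$-spectral approximation of $L$ supported on fewer than $\eta(d-1)$ of its edges.*

**Algorithm 1: Sparsification by interlacing**

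*Input:* a Laplacian $L=\sum_ec_eb_eb_e^\top$ with $m$ edges and rank $n$, and $\eta>1$.

1. **Sparse input:** if $m<\eta(d-1)$, return $L$.
2. **Normalization:** factor $L=CC^\top$ with $C\in\mathbb R^{d\times n}$, and solve $Cv_e=\sqrt{c_e}\,b_e$ for each edge.
3. **Initialization:** set $A=0$ and $q=\lceil\eta n\rceil$, and take $\alpha,\beta$ from (2).
4. **Selection:** for $r=q-2,\dots,0$:
   - compute $g=T^r\chi_A$, $\;h_e=T^r\bigl(v_e^\top\operatorname{adj}(xI-A)v_e\bigr)$ and $t_e=g'(\beta)/h_e(\beta)$;
   - take the first $e$ with $(-1)^n\bigl(g(\alpha)-t_eh_e(\alpha)\bigr)>0$, and add $t_ev_ev_e^\top$ to $A$.
5. **Output:** return $\widetilde L=CAC^\top/(q+n)$.

## 4. Discussion

We have proved the sparsification theorem for Gaussian MTP₂ models without assuming a scaling theorem or a sparsification theorem. Compared with EAR, a linear system replaces the convex scaling problem and its fixed-point iteration, and one matrix inequality replaces the intermediate propositions on diagonally dominant matrices. Compared with BSS, the induction has no potentials, moving barriers or parameters to balance. The twice-Ramanujan constant appears as the ratio $\beta/\alpha=\kappa(q/n)$ of the bounds on the Laguerre roots.

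**Limitations.** The algorithm is analyzed in exact arithmetic, and we claim no gain in speed or numerical stability. We do not reprove the existence of a scaling with arbitrary prescribed row sums (Theorem 3.1 of EAR). The construction does not need it, and part (ii) covers every scaling it produces.

## References

Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015. arXiv:1506.04838.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721, 2012.

A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

I. Echave-Sustaeta Rodríguez, A. Abiad, and F. Röttger. Learning Gaussian graphical models under total positivity via spectral graph sparsification. arXiv:2605.17154, 2026.

W. H. Foster and I. Krasikov. Inequalities for real-root polynomials and entire functions. *Advances in Applied Mathematics*, 29, 2002.

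O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917, 2026.

I. Krasikov. On extreme zeros of classical orthogonal polynomials. *Journal of Computational and Applied Mathematics*, 193, 2006.

L. C. Lau, R. Wang, and H. Zhou. Spectral sparsification by deterministic discrepancy walk. *SOSA*, 2025. arXiv:2408.06146.

A. W. Marcus, D. A. Spielman, and N. Srivastava. Ramanujan graphs and the solution of the Kadison–Singer problem. *Proceedings of the ICM*, 2014. arXiv:1408.4421.

V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

N. Srivastava and L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. *SODA*, 2018. arXiv:1707.06364.

T. Vaughn. Linear-size spectral sparsification by sign descent. arXiv:2611.27907, 2026.

## Appendix A. Proofs

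### A.1. Proofs for Section 2

**Proof of Lemma 2.1.** Write $\lambda_j=\lambda_j(g)$.

(a) For nonreal $z$, the number $g'(z)/g(z)=\sum_j(z-\lambda_j)^{-1}$ is nonreal. Hence $g(z)\ne tg'(z)$.

(b) The function $\varphi=h/g$ is holomorphic and nonconstant on the upper half-plane, where by hypothesis it takes no nonzero real value. Its image is open and connected, so it lies in the upper or the lower half-plane. It lies in the lower one, because $\varphi(z)\sim c/z$ at infinity with $c>0$.

Near a pole $\lambda$ of order $k$ we have $\varphi(\lambda+\rho e^{i\theta})\sim a\rho^{-k}e^{-ik\theta}$ as $\rho\downarrow0$, with real $a\neq0$. Thus $a\sin k\theta\ge0$ on $(0,\pi)$, which forces $k=1$ and $a>0$. Therefore
$$\frac{h(x)}{g(x)}=\sum_{j=1}^n\frac{w_j^2}{x-\lambda_j}$$
for some nonzero $w\in\mathbb R^n$. This gives $h(x)>0$ for $x>\lambda_n$. By the matrix determinant lemma, $g-th$ is the characteristic polynomial of $\operatorname{diag}(\lambda_1,\dots,\lambda_n)+tww^\top$. Cauchy's theorem now gives the interlacing for $t\ge0$. ∎

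### A.2. Proofs for Section 3

**Proof of Lemma 3.3.** Put $g=T^r\chi_A$ and $h_e=T^r\bigl(v_e^\top\operatorname{adj}(xI-A)v_e\bigr)$. Each $h_e$ has degree $n-1$ and leading coefficient $\|v_e\|^2>0$. The matrix determinant lemma, (1), and the identity $\operatorname{tr}\operatorname{adj}(xI-A)=\chi_A'$ give
$$T^r\chi_{A+tv_ev_e^\top}=g-th_e,\qquad \sum_eh_e=g'.$$
By Lemma 2.1(a), $g-th_e$ and $g-tg'$ are real-rooted for every real $t$. So Lemma 2.1(b) applies to each $h_e$ and to $g'$. In particular $g$ interlaces $Tg$, whose roots lie in $(\alpha,\beta)$. Hence $g$ has no root in $[\beta,\infty)$ and at most one root in $(-\infty,\alpha]$, counting multiplicity. It follows that $h_e(\beta)>0$ for every $e$.

Define
$$p_e:=\frac{h_e(\beta)}{g'(\beta)},\qquad f_e:=g-\frac{h_e}{p_e}.$$
The $p_e$ are positive and sum to one, and
$$f_e(\beta)=(Tg)(\beta)\ \text{ for every }e,\qquad \sum_ep_ef_e=Tg .$$
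Since $(Tg)(\beta)>0$ and $(-1)^n(Tg)(\alpha)>0$, some $e$ satisfies both
$$f_e(\beta)>0\quad\text{and}\quad(-1)^nf_e(\alpha)>0 .$$
As $f_e$ is monic and real-rooted, these signs imply that it has an even number of roots in each of $[\beta,\infty)$ and $(-\infty,\alpha]$. As $g$ interlaces $f_e$, it has at most one root in each. So it has none in either, and we take $t=1/p_e$. ∎

**Proof of Lemma 3.4.** Let $y=T^{q-1}x^n$, which is real-rooted by Lemma 2.1(a). Its coefficient of $x^{n-k}$ is $(-1)^k\binom{q-1}{k}\frac{n!}{(n-k)!}$. These coefficients strictly alternate in sign because $q-1\ge n$, so all roots are positive.

Iterating $T(xf)=xTf-f$ gives $T^q(xf)=xT^qf-qT^{q-1}f$. For $f=(x^n)'$ this reads $nTy=xTy'-qy'$, that is,
$$xy''+(q-n-x)y'+ny=0 .$$
Let $w=y'/y=\sum_j(x-\lambda_j(y))^{-1}$. Since $w'<0$, we have $y''/y=w'+w^2<w^2$. Hence, at every $x>0$ that is not a root,
$$xw^2+(q-n-x)w+n>0. \tag{3}$$

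On $(\lambda_n(y),\infty)$ we have $w>0$, and $xw^2$ has limits $\infty$ and $0$ at the two ends. So $w=\sqrt{n/x}$ at some $x>\lambda_n(y)$. Dividing (3) by $w$ at this point gives $(\sqrt x-\sqrt n)^2<q$. Thus $\lambda_n(y)<x<\beta$.

On $(0,\lambda_1(y))$ we have $w<0$, and $xw^2$ has limits $0$ and $\infty$. So $w=-\sqrt{n/x}$ at some $x$ in this interval. Dividing (3) by $w$ now gives $(\sqrt x+\sqrt n)^2>q$. Thus $\lambda_1(y)>x>\alpha$. ∎

**Proof of Proposition 3.5.** We may assume $m\ge\eta(d-1)$, so that $1\le n\le d-1$ and $n<q\le m$. Each $b_e$ is orthogonal to $\ker L$ and therefore lies in the range of $C$. Since $C$ has full column rank, the vectors $v_e$ are well defined and nonzero, and $C\bigl(\sum_ev_ev_e^\top\bigr)C^\top=CC^\top$ implies (1).

By Lemma 3.4, the roots of $T^{q-1}\chi_0=T^{q-1}x^n$ lie in $(\alpha,\beta)$. Each round of step 4 makes the choice in the proof of Lemma 3.3. After the $q-1$ rounds, $A$ is a positive combination of at most $q-1<\eta(d-1)$ of the matrices $v_ev_e^\top$, and $\alpha I\preceq A\preceq\beta I$. Hence $\widetilde L$ is a Laplacian on the selected edges. Since
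$$\frac{\alpha}{q+n}=1-\varepsilon(q/n),\qquad\frac{\beta}{q+n}=1+\varepsilon(q/n),\qquad \varepsilon(q/n)\le\varepsilon(\eta),$$
it is an $\varepsilon(\eta)$-spectral approximation of $L$.

For the running time, step 2 is a Cholesky factorization and $m$ linear solves. Each of the fewer than $m$ rounds computes $\chi_A$ and $\operatorname{adj}(xI-A)$, which takes $O(n^4)$ operations by the Faddeev–LeVerrier recursion. It then forms $m+1$ polynomials of degree at most $n$, applies $T$ fewer than $m$ times to each, and evaluates them at $\alpha$ and $\beta$. The total is polynomial in $d$. ∎

**Proof of Theorem 3.1.** (i) This is a classical property of $M$-matrices (Berman and Plemmons, 1994, Chapter 6), with the following direct proof. Split $\xi=\widehat K^{-1}\mathbf 1$ into its positive and negative parts, $\xi=\xi_+-\xi_-$. Their supports are disjoint, so $\xi_-^\top\widehat K\xi_+\le0$, and
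$$\xi_-^\top\widehat K\xi_-=\xi_-^\top\widehat K\xi_+-\xi_-^\top\mathbf 1\le0 .$$
Thus $\xi_-=0$. Then $\widehat K_{ii}\xi_i\ge(\widehat K\xi)_i=1$ shows that $\xi_i>0$ for all $i$. For $\Xi=\operatorname{diag}(\xi)$ we get $u=\Xi\widehat K\xi=\xi$, which is positive.

(ii) We have $\widetilde K-\widehat K=\Xi^{-1}(\widetilde L_B-L_B)\Xi^{-1}$ and $L_B\preceq\Xi\widehat K\Xi$. Therefore
$$\pm(\widetilde K-\widehat K)\preceq\varepsilon\,\Xi^{-1}L_B\,\Xi^{-1}\preceq\varepsilon\widehat K .$$
This is the stated bound, and it makes $\widetilde K$ positive definite because $\varepsilon<1$. The formula $\widetilde K_{ij}=\widetilde B_{ij}/(\Xi_{ii}\Xi_{jj})$ gives the symmetry, the off-diagonal signs and the zero pattern.

(iii) Apply Proposition 3.5 to $L_B$. The graphs of $L_B$ and $\widetilde L_B$ are those of $\widehat K$ and $\widetilde K$, respectively. ∎

**Proof of Corollary 3.2.** The eigenvalues of $M=\widehat K^{-1/2}(\widetilde K-\widehat K)\widehat K^{-1/2}$ lie in $[-\varepsilon,\varepsilon]$, and the Gaussian divergence formula reads $2\Delta=\operatorname{tr}M-\log\det(I+M)$. The bound follows from $s-\log(1+s)\le s^2$ for $|s|\le\frac12$. For the identity, substitute
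$$\log\det\widetilde K-\log\det\widehat K=\log\det(I+M)=\operatorname{tr}\bigl((\widetilde K-\widehat K)\widehat K^{-1}\bigr)-2\Delta$$
into $\ell(\widetilde K;S)-\ell(\widehat K;S)$. ∎
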